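\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Spectral Optimality and the Exact Minimax Risk\\ of Permutation Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $n$ permutations of $d$ objects from pairwise measurements, each observed with probability $p$ under Gaussian noise of variance $\sigma^2$. Nguyen and Zhang showed that a spectral method has Hamming risk at most $\exp(-(1-o(1))np/(2\sigma^2))+n^{-8}$ when $np\gg\log^3n+d^2\log n+\sigma^2d^3$. We prove that the same method attains the minimax exponent when $np\gtrsim\log n$ and $np\gg(1+\sigma^2)d$, with no additive term. We then determine the minimax risk itself up to a factor $1+o(1)$. It equals the error probability of an oracle that knows all the permutations but one. Besides the necessary conditions $np\to\infty$ and $np/\sigma^2\to\infty$, this requires only $np\geq(4+\gamma)\sigma^2\log d$ for a fixed $\gamma>0$, and the constant $4$ is the threshold for consistency. A polynomial-time estimator attains the exact risk once $np\geq C\sigma^2d$.
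\end{abstract}

\section{Introduction}

Matching features across many images leads to permutation synchronization, in which $n$ unknown permutations must be inferred from noisy comparisons of some of the pairs. Spectral methods are a standard tool for this task \cite{pachauri,ling}, and Nguyen and Zhang \cite{NZ} proved that one of them achieves the optimal error exponent. Their theorem needs a polylogarithmic average degree and a signal-to-noise ratio cubic in the dimension. It also identifies only the logarithm of the risk, and only when the risk exceeds $n^{-8}$. This paper addresses each of these limitations.

\paragraph{Problem Formulation.}
Let $\Pi_d$ be the set of $d\times d$ permutation matrices, with $d\geq2$, and let $Z^*=(Z_1^{*\top},\ldots,Z_n^{*\top})^\top\in\Pi_d^n$. For $j<k$ we observe $A_{jk}$ and
\[
X_{jk}=A_{jk}\big(Z_j^*Z_k^{*\top}+\sigma W_{jk}\big).
\]
Here $A_{jk}\sim\mathrm{Bernoulli}(p)$, the entries of $W_{jk}\in\R^{d\times d}$ are standard normal, and all these variables are independent. We extend $A,W,X$ to symmetric matrices with zero diagonal (blocks). The loss is the pseudometric
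\[
\ell(Z,Z^*):=\min_{P\in\Pi_d}\frac1n\sum_{j=1}^n\ind{Z_j\neq Z_j^*P},
\]
and the minimax risk is $R^*:=\inf_{Z}\sup_{Z^*}\E\ell(Z,Z^*)$, the infimum being over all estimators. The parameters $p\in(0,1]$, $\sigma>0$ and $d$ may depend on $n$. We write
\[
s:=np/\sigma^2,\qquad D\sim\Bin(n-1,p).
\]

\paragraph{Spectral Methods.}
Let $U\in\R^{nd\times d}$ contain the top $d$ eigenvectors of $X$, with blocks $U_1,\ldots,U_n$. The estimator $\hat Z$ of \cite{NZ} rounds each $U_jM^\top$ to a permutation, where the anchor $M$ is obtained by clustering the rows of $U$ (Algorithm 1 below). The main theorem of \cite{NZ} gives
\begin{equation}\label{eq:NZ}
\E\ell(\hat Z,Z^*)\leq\exp\big(-(1-o(1))s/2\big)+n^{-8}
\end{equation}
if $s\to\infty$, $np\gg\log^3n$ and $d=O(1)$. Its refined version gives (\ref{eq:NZ}) for growing $d$ if, in addition, $np\gg d^2\log n$ and $s\gg d^3$.

\paragraph{Statistical Optimality.}
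To remove the term $n^{-8}$, the exponent has to account for vertices of unusually low degree. Define
\[
J:=-\log\E e^{-D/(2\sigma^2)}=-(n-1)\log\big(1-p+pe^{-1/(2\sigma^2)}\big).
\]
Our first result concerns the estimator of \cite{NZ} without modification.

\begin{theorem}\label{thm:spectral}
Assume $np\geq c_0\log n$ for some fixed $c_0>0$, and $\frac{np}{(1+\sigma^2)d}\to\infty$. Then
\[
\sup_{Z^*}\E\ell(\hat Z,Z^*)=\exp\big(-(1+o(1))J\big)\qquad\text{and}\qquad R^*=\exp\big(-(1+o(1))J\big).
\]
\end{theorem}

We have $s/2\geq J\geq(n-1)p(1-e^{-1/(2\sigma^2)})$. Thus $J=(1-o(1))s/2$ if $\sigma\to\infty$, and $J\gtrsim np$ if $\sigma$ is bounded. It follows that Theorem \ref{thm:spectral} implies (\ref{eq:NZ}) whenever $np\gg\log n$. It lowers the degree requirement from $\log^3n$ to $\log n$, and the signal requirement from $s\gg d^3$ to $s\gg d$. Since $c_0$ is arbitrary, the graph need not be connected.

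Our second result moves the $o(1)$ out of the exponent and weakens the assumptions further. For $P\in\Pi_d$, let $h_P=\|P-I\|_\F^2/2$ be the number of points moved by $P$. With $G$ a $d\times d$ standard Gaussian matrix, define
\begin{equation}\label{eq:R}
\psi(t):=\p\big(\exists P\neq I:\ \ip{G}{P-I}\geq\sqrt t\,h_P\big),\qquad R:=\E\,\psi(D/\sigma^2).
\end{equation}
As explained in Section \ref{sec:intuition}, $R$ is the Bayes error for one permutation when all the others are revealed.

\begin{theorem}\label{thm:exact}
Assume $np\to\infty$ and $s\to\infty$, and fix $\gamma>0$.
\begin{enumerate}
\item[(a)] If $s\geq(4+\gamma)\log d$, then $R\to0$ and $R^*=(1+o(1))R$.
\item[(b)] There is an absolute constant $C_0$ such that, if $s\geq C_0d$, a polynomial-time estimator $\check Z$ satisfies $\sup_{Z^*}\E\ell(\check Z,Z^*)=(1+o(1))R^*$.
\item[(c)] If $s\leq(4-\gamma)\log d$, then $R\to1$ and $R^*\to1$.
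\end{enumerate}
\end{theorem}

Both $np\to\infty$ and $s\to\infty$ are necessary for $R^*\to0$, by Proposition \ref{prop:lower} and Lemma \ref{lem:psi}(d). Corollary \ref{cor} gives a closed form for the risk. For example, when $p=1$, part (a) reads
\[
R^*=(1+o(1))\binom d2\frac{\sigma}{\sqrt{2\pi(n-1)}}\exp\Big(-\frac{n-1}{2\sigma^2}\Big).
\]

Our results are asymptotic, and they leave the window $s=(4+o(1))\log d$ open. The estimator in (b) uses a semidefinite constraint and refinement, so it is not purely spectral. The estimator behind (a) takes exponential time. We do not prove that $s\gg d$ is necessary in Theorem \ref{thm:spectral}, although $s\asymp d$ is where the noise level $\sigma\sqrt{npd}$ in operator norm meets the signal eigenvalue $np$.

\paragraph{Related Literature.}
Besides \cite{NZ}, the closest work is that of Gao and Zhang \cite{GZ}. They proved the minimax lower bound with exponent $s/2$ and, for $p=1$ and $s\gg d\log d$, matched it with an iterative algorithm. Liu, Yue and So \cite{LYS} bound the Frobenius error of the generalized power method. Under a different noise model, in which measurements are replaced by random permutations, Ling \cite{ling} analyzes a spectral method, and Huroyan and Lerman \cite{HL} prove almost exact and exact recovery for projected power iterations when $np\gtrsim\log n$. None of these works determines the risk up to a constant factor.

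Several of our tools come from community detection. We use leave-one-out eigenvector analysis as in \cite{AFWZ,NZ}, and we follow Abbe, Fan and Wang \cite{AFW} in taking moments whose order matches the signal-to-noise ratio. See \cite{ZhangSBM} for a different route to spectral exponents on sparse graphs. Leave-one-out refinement is due to Gao, Ma, Zhang and Zhou \cite{GMZZ}, and the reduction of a minimax bound to a single vertex appears in \cite{ZZ}. Zhou and Li \cite{ZL} use repeated refinement to obtain the risk in block models up to a constant factor; see also \cite{Zhou}. Our use of Grothendieck's inequality follows Gu\'edon and Vershynin \cite{GV}. Fei and Chen \cite{FC} show that semidefinite programming attains the optimal exponent for binary labels. Finally, $\psi$ is the error probability of Gaussian planted matching, whose threshold $4\log d$ is known \cite{DCK}.

\paragraph{Notation.}
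We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|B\|_{\infty\to1}=\max x^\top By$ over vectors with entries in $[-1,1]$. For a random scalar or matrix $\xi$, let $\|\xi\|_{L^r}=(\E\|\xi\|^r)^{1/r}$. The standard normal upper tail is $Q$, and $G$ always denotes a $d\times d$ standard Gaussian matrix. Let $W_A$ be the matrix with blocks $A_{jk}W_{jk}$, let $D_j=\sum_kA_{jk}$, and let $e(S,T)=\sum_{j\in S,k\in T}A_{jk}$. Put
\[
L:=\log\frac1{1-p}\in[p,\infty],\qquad\kappa:=\min\{s,nL\}.
\]
Since $L\leq2p$ for $p\leq1/2$, we have $\kappa\to\infty$ exactly when $np\to\infty$ and $s\to\infty$. A sequence is \emph{negligible} if it is $O(e^{-a\kappa})$ for every fixed $a$. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Inequalities are asserted for all large $n$.

\section{Algorithms}\label{sec:alg}

\paragraph{Algorithm 1 (the spectral method of \cite{NZ}).}
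\begin{enumerate}
\item Compute the top $d$ eigenvectors $U$ of $X$.
\item Solve the $d$-means problem for the $nd$ rows of $\sqrt n\,U$. Let the rows of $M$ be the optimal centers.
\item Output $\hat Z_j\in\argmax_{P\in\Pi_d}\ip{P}{U_jM^\top}$ for $j\in[n]$.
\end{enumerate}

The estimators of Theorem \ref{thm:exact} apply the following transformation twice. Its input $\T$ is a procedure that can be run on the data within any subset of the vertices.

\paragraph{Algorithm 2 (guarded refinement, $\mathrm{Refine}(\T,\epsilon)$).}
\begin{enumerate}
\item Run $\T$ on $[n]$ to get $Z^0$. For each $j$, run $\T$ on $[n]\setminus\{j\}$ to get $Y^{(j)}$.
\item For each $j$, choose $V_j$ uniformly from $\argmax_{P\in\Pi_d}\ip{P}{\sum_{k\neq j}X_{jk}Y_k^{(j)}}$.
\item Let $P_j$ be a most frequent value of $Y_k^{(j)\top}Z_k^0$ over $k\neq j$, and set $Z_j'=V_jP_j$.
\item Output $Z'$ if $\ell(Z',Z^0)\leq2\epsilon$, and $Z^0$ otherwise.
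\end{enumerate}

We use two initial procedures.

\paragraph{Algorithm 3 (convex initialization).}
\begin{enumerate}
\item Let $\hat Y$ be the Frobenius projection of $X/p$ onto $\mathcal C=\{Y\succeq0:Y_{jj}=I_d\text{ for all }j\}$.
\item For each $k$, define $B^k\in\Pi_d^n$ by $B_j^k\in\argmax_{P\in\Pi_d}\ip{P}{\hat Y_{jk}}$.
\item Output a $B^k$ that minimizes $\sum_{k'}\ell(B^k,B^{k'})$.
\end{enumerate}

\paragraph{Algorithm 4 (exhaustive initialization with parameter $\eta$).}
\begin{enumerate}
\item Using $A$ only, find $V\subset[n]$ with $|V|\geq(1-\eta)n$ such that
\begin{equation}\label{eq:expander}
e(S,V\setminus S)\geq(1-\eta)p|S||V\setminus S|\quad\text{for all }S\subset V.
\end{equation}
Let $E_V$ be the number of edges inside $V$.
\item For $z\in[d]^V$, let $H(z)=\sum_{j<k;\ j,k\in V}X_{jk}(z_j,z_k)$. Call $z$ \emph{admissible} if $H(z)\geq E_V-\eta^2n^2p/8$.
\item For $Z\in\Pi_d^V$, let $z_j^a$ be the position of the $1$ in column $a$ of $Z_j$. Maximize $\sum_aH(z^a)$ over those $Z$ for which $z^1,\ldots,z^d$ are all admissible, and set $Z_j=I$ outside $V$.
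\end{enumerate}
If a step is infeasible, the output is arbitrary.

\subsection{Intuition}\label{sec:intuition}

Suppose that all $Z_k^*$ with $k\neq j$ are known. Given $A$, the statistic
\[
S_j:=\sum_{k\neq j}X_{jk}Z_k^*\ \stackrel{d}{=}\ D_jZ_j^*+\sigma\sqrt{D_j}\,G
\]
is sufficient for $Z_j^*$. Under the uniform prior, the Bayes rule maximizes $\ip{P}{S_j}$, and its error probability is $R$. To prove Theorem \ref{thm:spectral}, we show that $U_j$ is close to a rescaled and rotated $S_j$. We control one block at a time through its moments. This avoids a union bound over blocks and the logarithmic factors that come with it.

If a fraction $\epsilon$ of the revealed permutations is wrong, the error of the same rule grows by a factor of at most about $\exp(C\epsilon^{1/4}\kappa)$. One refinement therefore makes $\epsilon$ exponentially small, and a second brings this factor down to $1+o(1)$.

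The main difficulty in initialization is that $\ell$ counts a block as wrong if even one entry is wrong. A relative Frobenius error of $o(1)$ does not control $\ell$ when $d$ is large. However, when all $Z_j^*=I$, the law of $X$ is invariant under conjugating every block by the same orthogonal matrix. The error of $\hat Y$ is therefore spread evenly within each block, which saves a factor $d$.

\section{Theoretical Guarantees}

Replacing $X_{jk}$ by $Z_j^{*\top}X_{jk}Z_k^*$ reduces the analysis of each algorithm to the case $Z_j^*=I$ for all $j$. We make this reduction in all upper bounds, which are therefore uniform in $Z^*$. Then $X=A\otimes I+\sigma W_A$. Except in Step 2 of Algorithm 2, ties may be broken arbitrarily.

\subsection{Block-wise Expansion and Accuracy of the Anchor}

Let $O$ be the orthogonal polar factor of $U^\top(\one\otimes I)$.

\begin{theorem}\label{thm:block}
Under the assumptions of Theorem \ref{thm:spectral}, let $q=\lceil\kappa\rceil$. There is an event $\calE$ with $\p(\calE^c)\leq e^{-\kappa}$ such that, uniformly in $j$, the variable
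\[
\rho_j:=\big\|\sqrt n\,U_jO-S_j/(np)\big\|\,\ind{\calE}
\]
satisfies $\|\rho_j\|_{L^{2q}}=o(1)$. Moreover, $\|\sqrt n\,U_j\ind{\calE}\|_{L^{2q}}=O(1)$.
\end{theorem}

The anchor bound in \cite{NZ} is in Frobenius norm and needs $s\gg d^2$ to be small. Rounding requires only that each row be accurate, and this holds under our assumptions.

\begin{proposition}\label{prop:anchor}
Under the assumptions of Theorem \ref{thm:spectral}, fix $\eta\in(0,1/100]$. With probability $1-O(e^{-\kappa})$, there is $P_0\in\Pi_d$ such that every row of $P_0^\top MO-I$ has norm at most $5\eta$.
\end{proposition}

\subsection{Statistical Optimality}

\begin{proposition}\label{prop:lower}
For all parameter values, $R^*\geq(1-Cn^{-1/3})R$, where $C$ is an absolute constant.
\end{proposition}

Call a procedure \emph{$\epsilon$-reliable} if the probability that its loss exceeds $\epsilon$ is negligible, uniformly in $Z^*$, when it is run on $n$, $n-1$ or $n-2$ vertices.

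\begin{proposition}\label{prop:refine}
For every $\gamma>0$ there is $\epsilon=\epsilon(\gamma)>0$ with the following property. If $\kappa\to\infty$, $s\geq(4+\gamma)\log d$ and $\T$ is $\epsilon$-reliable, then the output $\check Z$ of $\mathrm{Refine}(\mathrm{Refine}(\T,\epsilon),3\epsilon)$ satisfies $\E\ell(\check Z,Z^*)\leq(1+o(1))R$.
\end{proposition}

Theorem \ref{thm:exact} yields the following explicit formula.

\begin{corollary}\label{cor}
Let $p_*=pe^{-1/(2\sigma^2)}/(1-p+pe^{-1/(2\sigma^2)})$ and $t_*=(n-1)p_*/\sigma^2$. Suppose that $p=1$ or that $\sigma$ is bounded away from zero. If $t_*\to\infty$ and $t_*\geq(4+\gamma)\log d$ for a fixed $\gamma>0$, then
\[
R^*=(1+o(1))\binom d2\frac{\big(1-p+pe^{-1/(2\sigma^2)}\big)^{n-1}}{\sqrt{2\pi t_*}}.
\]
\end{corollary}

\subsection{Initialization}

\begin{proposition}\label{prop:convex}
For every $\epsilon>0$ there is $C_\epsilon$ such that Algorithm 3 is $\epsilon$-reliable whenever $\kappa\to\infty$ and $s\geq C_\epsilon d$.
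\end{proposition}

\begin{proposition}\label{prop:exhaustive}
For all $\epsilon,\gamma>0$ there is $\eta>0$ such that Algorithm 4 is $\epsilon$-reliable whenever $\kappa\to\infty$ and $s\geq(4+\gamma)\log d$.
\end{proposition}

It suffices to prove these two propositions on $n$ vertices, because deleting two vertices changes $s$ and $\kappa$ by a factor $1+o(1)$.

\section{Proofs}

\subsection{Preliminaries and Useful Inequalities}

The following lemmas are proved in Section \ref{sec:helper}.

\begin{lemma}\label{lem:bin}
For $\eta\in(0,1)$ there is $c_\eta>0$ such that, if $Y\sim\Bin(N,p)$ and $N\leq N_0$,
\[
\p(|Y-Np|>\eta N_0p)\leq2\exp(-c_\eta N_0L).
\]
If $\kappa\to\infty$, then for each fixed $\delta>0$ the event $\calG_\delta:=\{\|A-p\one\one^\top\|_{\infty\to1}\leq\delta n^2p\}$ fails with negligible probability.
\end{lemma}

\begin{lemma}\label{lem:psi}
The function $\psi$ is nonincreasing and $\psi(0)=1-1/d!$. Fix $\gamma>0$.
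\begin{enumerate}
\item[(a)] $e^{-t}/4\leq Q(\sqrt t)\leq\psi(t)\leq4d^2e^{-t/2}$ for all $t\geq0$.
\item[(b)] $\psi(t)=(1+o(1))\binom d2Q(\sqrt t)$ as $t\to\infty$, uniformly over $d$ with $(4+\gamma)\log d\leq t$.
\item[(c)] $\psi(t)\to1$ if $d\to\infty$ and $t\leq(4-\gamma)\log d$.
\item[(d)] $R\geq e^{-\kappa}/4$. If $\kappa\to\infty$, then $c\kappa\leq J\leq\kappa$. If also $s\geq(4+\gamma)\log d$, then $R\leq e^{-c_1\kappa}$ for some $c_1=c_1(\gamma)>0$.
\end{enumerate}
\end{lemma}

By (d), a negligible sequence is $o(R)$ when $\kappa\to\infty$.

\begin{lemma}\label{lem:norm}
Under the assumptions of Theorem \ref{thm:spectral}, there are a constant $K\geq2$ and a sequence $\delta\to0$ with $\delta\geq n^{-1/2}$ such that
\[
\calE:=\Big\{\|X-p\one\one^\top\otimes I\|\leq\delta np,\ \ \max_jD_j\leq Knp\Big\}
\]
has probability at least $1-e^{-\kappa}$.
\end{lemma}

\begin{lemma}\label{lem:haar}
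For fixed $B\in\R^{d\times d}$ and a Haar orthogonal matrix $\Omega$, we have $\E\|\Omega^\top B\Omega\|_{\max}^2\leq C\|B\|_\F^2/d$ with an absolute constant $C$.
\end{lemma}

We also use two standard inequalities. First, a $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$ and exceeds its mean by $t$ with probability at most $e^{-t^2/(2b^2)}$ \cite{BLM}. Since $\E\|G\|\leq2\sqrt d$, this gives $\|G\|_{L^r}\leq C(\sqrt d+\sqrt r)$. Second, let $B_k$ be independent $d\times d$ matrices with $0\preceq B_k\preceq\mu I$ and $\|\sum_k\E B_k\|\leq b$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} gives
\begin{equation}\label{eq:chernoff}
\p\Big(\Big\|\sum_kB_k\Big\|\geq t\Big)\leq d\,(eb/t)^{t/\mu}\quad\text{for all }t>0.
\end{equation}
Note that the assumptions of Theorem \ref{thm:spectral} imply $d=o(\kappa)$ and $d=o(n)$.

\subsection{Proof of Theorem \ref{thm:block}}

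We take $\calE$ from Lemma \ref{lem:norm} and derive a recursion in the number of vertices. For $n/2\leq m\leq n$, let $X^{[m]}$ be the data matrix of the first $m$ vertices. Let $\calE_m$ be the event defined like $\calE$ for these data, with the same thresholds $\delta np$ and $Knp$. Then $\calE_m\subset\calE_{m-1}$.

On $\calE_m$, let $U^{[m]}$ be the top $d$ eigenvectors of $X^{[m]}$, multiplied by the polar factor that aligns them with $\one\otimes I$. Define
\[
\Delta^{[m]}:=\sqrt m\,U^{[m]}-\one\otimes I\ \text{ on }\calE_m,\qquad\Delta^{[m]}:=0\ \text{ otherwise}.
\]
The Davis--Kahan theorem gives $\|\Delta^{[m]}\|\leq C\delta\sqrt n$. The blocks of $\Delta^{[m]}$ are identically distributed. Let $a_m$ be their $L^{2q}$ norm.

\emph{Step 1. A deterministic expansion.}
Let $m-1\geq n/2$ and work on $\calE_m$. Write $V=U^{[m-1]}$, $\Delta'=\Delta^{[m-1]}$ and $x=(X_{m1},\ldots,X_{m,m-1})$. Let $u$ be the last block of $U^{[m]}$, and let $U_-$ consist of the other blocks. For a symmetric $\Lambda$ with $\|\Lambda-mpI\|\leq\delta np$, the eigenvector equations are
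\[
X^{[m-1]}U_-+x^\top u=U_-\Lambda,\qquad xU_-=u\Lambda.
\]
Also $\|x\|\leq p\sqrt n+\delta np\leq2\delta np$. The projection $\Gamma=I-VV^\top$ commutes with $X^{[m-1]}$, and $\|\Gamma X^{[m-1]}\|\leq\delta np$ by Weyl's inequality. Applying $\Gamma$ to the first equation gives
\[
(mp-2\delta np)\|\Gamma U_-\|\leq2\delta np\|u\|.
\]
Moreover, $\|V^\top U_--I\|\leq C\delta$. Substituting $U_-=V(V^\top U_-)+\Gamma U_-$ into the second equation, we obtain
\[
\|mp\,u-xV\|\leq C\delta\|xV\|+C\delta np\|u\|.
\]
As $\delta\to0$, this implies $np\|u\|\leq C\|xV\|$, and hence $\|mp\,u-xV\|\leq C\delta\|xV\|$. Finally, $\sqrt{m-1}\,xV=S+x\Delta'$ with $S=\sum_{k<m}X_{mk}$. Therefore
\begin{equation}\label{eq:expansion}
\Big\|I+\Delta_m^{[m]}-\frac{S}{mp}\Big\|\leq\frac C{np}\big(\delta\|S\|+\|x\Delta'\|\big)\quad\text{on }\calE_m.
\end{equation}

\emph{Step 2. The Gaussian noise.}
Let $D'=\sum_{k<m}A_{mk}$ and $\Sigma=\sum_{k<m}A_{mk}\Delta_k'^\top\Delta_k'$. The matrix $\Delta'$ is independent of the measurements at vertex $m$. Given $\Delta'$ and $(A_{mk})_k$,
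\[
S\stackrel d=D'I+\sigma\sqrt{D'}\,G,\qquad x\Delta'\stackrel d=\sum_kA_{mk}\Delta_k'+\sigma G\Sigma^{1/2}.
\]
By Cauchy--Schwarz, $\|\sum_kA_{mk}\Delta_k'\|\leq(D'\|\Sigma\|)^{1/2}$. Since $d,q\leq2s$, we have $\sigma\|G\|_{L^{2q}}\leq C\sqrt{np}$. Using $\ind{\calE_m}\leq\ind{D'\leq Knp}$, we get
\begin{equation}\label{eq:gauss}
\|S\,\ind{\calE_m}\|_{L^{2q}}\leq Cnp,\qquad\|x\Delta'\,\ind{\calE_m}\|_{L^{2q}}\leq C\sqrt{np}\,\|\Sigma\|_{L^q}^{1/2}.
\end{equation}

\emph{Step 3. The random neighborhood.}
We claim that, uniformly in $m$,
\begin{equation}\label{eq:Sigma}
\|\Sigma\|_{L^q}\leq o(np)\,(1+a_{m-1})^2.
\end{equation}
If $p\geq1/2$, this follows from $\|\Sigma\|\leq\|\Delta'\|^2\leq C\delta^2n$. Let $p<1/2$. Then $L\leq(2\log2)p$, so $q\leq2np$. Condition on $\Delta'$ and put
\[
v_k=\|\Delta_k'\|^2,\qquad\nu=\Big(1+\frac1n\sum_kv_k^q\Big)^{1/q},\qquad\mu=\frac{4np\,\nu}q.
\]
Split $\Sigma=\Sigma_1+\Sigma_2$ according to whether $v_k\leq\mu$ or $v_k>\mu$.

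Apply (\ref{eq:chernoff}) to $\Sigma_1$ with $b=C\delta^2np$. For $y\geq\delta$,
\[
\p\big(\|\Sigma_1\|\geq y\,np\,\nu\mid\Delta'\big)\leq d\,(C\delta)^{yq/4}=de^{-\lambda yq},\qquad\lambda:=\tfrac14\log\tfrac1{C\delta}\to\infty.
\]
Integrating, the conditional $q$th moment of $\|\Sigma_1\|/(np\nu)$ is at most $\delta^q+d\lambda^{-q}$. Since $d\leq e^q$, the conditional $L^q$ norm of $\Sigma_1$ is at most $(\delta+e/\lambda)np\,\nu$.

Next, $\|\Sigma_2\|\leq\mu\sum_k\xi_k$, where $\xi_k=A_{mk}(v_k/\mu)\ind{v_k>\mu}$. For $1\leq i\leq q$,
\[
\sum_k\E[\xi_k^i\mid\Delta']\leq p\sum_k(v_k/\mu)^q\leq np\Big(\frac q{4np}\Big)^q\leq\frac q4\,2^{1-q}\leq1.
\]
Expand $(\sum_k\xi_k)^q$ and group the terms by which indices coincide. Each set partition of $[q]$ contributes at most $1$ to the conditional expectation. The number of partitions is the Bell number $\mathrm B_q$, which satisfies $\mathrm B_q^{1/q}=o(q)$. Thus the conditional $L^q$ norm of $\Sigma_2$ is at most $o(q)\mu=o(np)\nu$. As $\|\nu\|_{L^q}\leq(1+a_{m-1})^2$, (\ref{eq:Sigma}) follows.

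\emph{Step 4. Putting things together.}
By (\ref{eq:gauss}) and (\ref{eq:Sigma}), the left side of (\ref{eq:expansion}), multiplied by $\ind{\calE_m}$, has $L^{2q}$ norm at most $o(1)(1+a_{m-1})$. Hence $a_m\leq C+a_{m-1}/2$. Starting from $a_{\lceil n/2\rceil}\leq C\sqrt n$, we conclude that $a_{n-1}$ and $a_n$ are $O(1)$. The case $m=n$ now gives both assertions for $j=n$, and symmetry gives them for every $j$.\qed

\subsection{Proof of Proposition \ref{prop:anchor}}

Write $\Delta_j=\sqrt n\,U_jO-I$.

\emph{Step 1. Few blocks are inaccurate.}
We show that on $\calE$, outside an event of negligible probability,
\begin{equation}\label{eq:outliers}
\sum_j(\|\Delta_j\|-3\eta)_+^2\leq\eta^4n/d.
\end{equation}
On $\calE$ we have $\|\Delta_j\|\leq\rho_j+w_j+g_j$, where $w_j=\sigma\|\sum_kA_{jk}W_{jk}\|/(np)$ and $g_j=|D_j/(np)-1|$. Put $\theta=\eta^4/9$. It suffices to prove $\sum_j(y_j-\eta)_+^2\leq\theta n/d$ for each of $y=\rho,w,g$.

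For $\rho$, Theorem \ref{thm:block} shows that $\E(\rho_j-\eta)_+^2\leq\eta^2(\|\rho_j\|_{L^{2q}}/\eta)^{2q}$ is negligible. Markov's inequality and $d\leq\kappa$ finish this case.

For $w$, condition on an $A$ with maximum degree at most $Knp$, and let $F^2=\sum_j(w_j-\eta)_+^2$. Each $w_j$ is stochastically dominated by $\sqrt{K/s}\,\|G\|$, and $\eta\sqrt{s/K}\geq2\sqrt d$. Hence
\[
\E[F^2\mid A]\leq(Kn/s)\,\mathrm{Var}\|G\|=o(n/d).
\]
The inequality $\sum_j\|\sum_kA_{jk}W_{jk}\|_\F^2\leq2Knp\sum_{j<k}\|W_{jk}\|_\F^2$ shows that $F$ is $\sqrt{2K/s}$-Lipschitz in $(W_{jk})_{j<k}$. Thus $\p(F^2>\theta n/d\mid A)\leq e^{-c\theta sn/d}$, which is negligible because $n/d\to\infty$.

For $g$, note that $g_j\leq K$ on $\calE$, and put $k=\lfloor\theta n/(2K^2d)\rfloor\to\infty$. If the bound fails, more than $2k$ vertices have $g_j>\eta$. Then some set $T$ of size $k$ has $|\sum_{j\in T}D_j-knp|>\eta knp$. This degree sum is the number of edges leaving $T$ plus twice the number inside $T$. Both are binomial with at most $kn$ trials, and one of them must deviate from its mean by more than $\eta knp/4$. By Lemma \ref{lem:bin}, such a $T$ exists with probability at most $4(en/k)^ke^{-cknL}$. This is negligible because $\log(en/k)=O(\log d)=o(nL)$.

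\emph{Step 2. A deterministic analysis of $d$-means.}
The rows of $MO$ are optimal centers for the rows of $\sqrt n\,UO$. The latter form $d$ classes of $n$ points, and the points of class $a$ have the form $e_a+\xi$, where $e_a$ is the $a$th basis vector. Call a point an \emph{outlier} if $\|\xi\|>4\eta$, and an \emph{inlier} otherwise. An outlier has $\|\xi\|\leq4(\|\xi\|-3\eta)$, and each block has $d$ rows. So (\ref{eq:outliers}) gives
\[
\sum_{\text{outliers}}\|\xi\|^2\leq16\eta^4n,
\]
and there are at most $\eta^2n$ outliers. Let $m_a$ be the mean of the inliers of class $a$, and let $\omega_a$ be the sum of their squared distances to $m_a$. Then $\|m_a-e_a\|\leq4\eta$ and $\omega_a\leq16\eta^2n$. Using the $m_a$ as centers shows that the optimal cost is at most $\sum_a\omega_a+64\eta^4n$.

Now consider the optimal centers, and sort the classes into three types.
\begin{itemize}
\item Type 0: no center is within $1/4$ of $e_a$. The inliers cost at least $\frac n2(\frac14-4\eta)^2\geq\omega_a+n/100$.
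\item Type 1: a center $c_a$ is within $1/4$ of $e_a$, and no other center is within $1/2$. All inliers are assigned to $c_a$, and they cost at least $\omega_a+\frac n2\|c_a-m_a\|^2$.
\item Type 2: all remaining classes. The inliers cost at least $0\geq\omega_a-16\eta^2n$.
\end{itemize}
Let $d_i$ be the number of classes of type $i$. The balls of radius $1/2$ around the $e_a$ are disjoint, and each ball of type 2 contains at least two centers. Hence $d_1+2d_2\leq d$, that is, $d_2\leq d_0$. Comparing the upper and lower bounds on the cost gives
\[
d_0\Big(\frac1{100}-16\eta^2\Big)+\frac12\sum_{\text{type 1}}\|c_a-m_a\|^2\leq64\eta^4.
\]
Therefore $d_0=d_2=0$, and $\|c_a-e_a\|\leq4\eta+12\eta^2\leq5\eta$ for every $a$.\qed

\subsection{Proof of Proposition \ref{prop:lower}}

Draw $Z^*$ uniformly and consider any estimator $Z$. Let $\pi_P=\frac1n\#\{j:Z_j=Z_j^*P\}$, so that its loss is $\ell=1-\max_P\pi_P$. Independently, sample $k=\lceil n^{2/3}\rceil$ indices uniformly with replacement. Let $\hat\pi$ be the empirical distribution of $Z_i^{*\top}Z_i$ over the sample, and let $\tilde P$ be a mode of $\hat\pi$.

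If $j$ is not sampled, $Z_j\tilde P^\top$ is an estimator of $Z_j^*$ that uses only the data, $(Z_i^*)_{i\neq j}$ and independent randomness. By Section \ref{sec:intuition}, it errs with probability at least $R$. Hence $\E(1-\pi_{\tilde P})\geq(1-k/n)R$.

Now condition on $Z$ and $Z^*$. If $\ell\leq1/4$, Chebyshev's inequality shows that the maximizer of $\pi$ has a strict majority in the sample except with probability $16\ell/k$. If $\ell>1/4$, then
\[
\E\big(\max_P\pi_P-\pi_{\tilde P}\big)\leq2\,\E\|\hat\pi-\pi\|\leq2/\sqrt k\leq8\ell/\sqrt k.
\]
In both cases, the conditional mean of $1-\pi_{\tilde P}$ is at most $(1+16/\sqrt k)\ell$. Therefore $\E\ell\geq(1-k/n)(1+16/\sqrt k)^{-1}R$.\qed

\subsection{Proof of Theorem \ref{thm:spectral}}

Fix a small $\tau>0$, and apply Proposition \ref{prop:anchor} with $\eta=\tau^2$. Write $P_0^\top MO=I+\Xi$. Then $\hat Z_jP_0$ maximizes $\ip{P}{\sqrt n\,U_jO(I+\Xi)^\top}$ over $\Pi_d$. Every entry of $\sqrt n\,U_jO\,\Xi^\top$ is at most $5\eta\sqrt n\|U_j\|$ in absolute value. By Theorem \ref{thm:block} and Markov's inequality, with probability $1-O(e^{-\kappa})$,
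\[
\big\|\sqrt n\,U_jO(I+\Xi)^\top-S_j/(np)\big\|_{\max}\leq C\tau^2,
\]
where $C$ does not depend on $\tau$.

Suppose that this holds, that $D_j\geq\tau np$, and that $\hat Z_jP_0\neq I$. Write $S_j=D_jI+\sigma\sqrt{D_j}\,G$. Since $P-I$ has $2h_P$ nonzero entries, some $P\neq I$ satisfies
\[
\sigma\sqrt{D_j}\,\ip{G}{P-I}\geq h_P(D_j-2C\tau^2np)\geq(1-2C\tau)h_PD_j.
\]
Put $\beta=(1-2C\tau)^2$. By Lemma \ref{lem:psi}(a) and Jensen's inequality, such a $P$ exists with probability at most
\[
\E\,\psi(\beta D/\sigma^2)\leq4d^2\,\E e^{-\beta D/(2\sigma^2)}\leq4d^2e^{-\beta J}.
\]

The event $D_j<\tau np$ is impossible if $p=1$. Otherwise, take $u=\tau(1-p)$ to get
\[
\p(D<\tau np)\leq u^{-\tau np}\,\E u^D\leq\exp\Big(-(n-1)L+\tau\big(2+\log\tfrac1\tau\big)nL\Big).
\]
We have $J\leq\kappa\leq nL$ and $\log d=o(J)$ by Lemma \ref{lem:psi}(d). Adding the three probabilities, averaging over $j$ and letting $\tau\downarrow0$ gives $\E\ell(\hat Z,Z^*)\leq e^{-(1-o(1))J}$.

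Conversely, for every $\tau>0$ there is $c_\tau>0$ with $Q(\sqrt t)\geq c_\tau e^{-(1+\tau)t/2}$ for all $t\geq0$. Jensen's inequality gives $R\geq c_\tau e^{-(1+\tau)J}$, and Proposition \ref{prop:lower} completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:refine}}

We first bound the effect of wrong neighbors on the oracle rule.

\begin{lemma}\label{lem:vote}
Assume $\kappa\to\infty$ and $s\geq(4+\gamma)\log d$. There are $\epsilon_1,C_1>0$, depending only on $\gamma$, such that the following holds uniformly over $\alpha\in[0,\epsilon_1]$ and deterministic $Y_k\in\Pi_d$, $k\neq j$, at most $\alpha n$ of which differ from $I$. If $V_j$ is a uniformly chosen maximizer of $\ip{P}{\sum_{k\neq j}X_{jk}Y_k}$, then
\[
\p(V_j\neq I)\leq(1+o(1))\,R\,\exp(C_1\alpha^{1/4}\kappa).
\]
\end{lemma}

\begin{proof}
The case $\alpha=0$ is the definition of $R$, so let $\alpha>0$. Put $\mathcal B=\{k:Y_k\neq I\}$, $B=\sum_{k\in\mathcal B}A_{jk}$ and $D=D_j$. Define $f(x)=\psi(x/\sigma^2)$ for $x\geq0$ and $f(x)=1$ for $x<0$.

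Given $A$, the noise in $\sum_kX_{jk}Y_k$ is distributed as $\sigma\sqrt D\,G$, and
\[
\Big\langle I-P,\sum_kA_{jk}Y_k\Big\rangle\geq h_P(D-2B).
\]
Since $(D-2B)^2\geq D(D-4B)$, the conditional error probability is at most $f(D-4B)$. This includes $D=0$, by the tie-breaking rule. It remains to compare $\E f(D-4B)$ with $\E f(D)=R$.

Choose $\epsilon_1>0$ with $(1-10\epsilon_1)(4+\gamma)\geq4+\gamma/2$. Let $K_1=\max\{8,2/c_{\epsilon_1}\}$, with $c_{\epsilon_1}$ from Lemma \ref{lem:bin}.

\emph{Case 1: $nL\leq K_1s$.}
Here $p<1$ and $nL\leq K_1\kappa$. Consider a possible neighborhood $N$ of $j$, with $b=|N\cap\mathcal B|$. Form $N'$ by deleting $N\cap\mathcal B$ and then, by a fixed rule, $\min\{3b,|N|-b\}$ further vertices. Then $|N'|=(|N|-4b)_+$, and $f(|N|-4b)\leq2f(|N'|)$ because $f(0)\geq1/2$. If $b=0$, then $N'=N$ and the factor $2$ is not needed.

The deleted set $T$ satisfies $|T\setminus\mathcal B|\leq3|T\cap\mathcal B|$, and the pair $(N',T)$ determines $N$. The probability of $N$ is $r^{|T|}$ times that of $N'$, where $r=p/(1-p)$. Consequently,
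\[
\E f(D-4B)\leq(2\Theta-1)R\leq\Theta^2R,\qquad\Theta:=\sum_{T:\,|T\setminus\mathcal B|\leq3|T\cap\mathcal B|}r^{|T|}.
\]
For $\theta\in(0,1]$, multiplying each term by $\theta^{|T\setminus\mathcal B|-3|T\cap\mathcal B|}\geq1$ gives
\[
\Theta\leq(1+r\theta^{-3})^{\alpha n}(1+r\theta)^n.
\]
Take $\theta=\alpha^{1/4}(1-p)$. Then $r\theta=\alpha^{1/4}p$ and $1+r\theta^{-3}\leq(1-p)^{-4}\exp(p\alpha^{-3/4})$. Hence
\[
\log\Theta\leq4\alpha nL+2\alpha^{1/4}np\leq6K_1\alpha^{1/4}\kappa.
\]

\emph{Case 2: $nL>K_1s$.}
Here $\kappa=s$. By Lemma \ref{lem:bin}, we have $D-4B\geq(1-10\epsilon_1)np$ except with probability $4e^{-2\kappa}=o(R)$. On this event, Lemma \ref{lem:psi}(b) applies at both $D/\sigma^2$ and $(D-4B)/\sigma^2$. The Mills ratio bound gives $-\frac{\mathrm d}{\mathrm dt}\log Q(\sqrt t)\leq\frac12(1+1/t)\leq1$ for $t\geq1$. Therefore, on this event,
\[
f(D-4B)\leq(1+o(1))f(D)e^{4B/\sigma^2}.
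\]
As functions of $(A_{jk})_k$, the factor $f(D)$ is nonincreasing and $e^{4B/\sigma^2}$ is nondecreasing. Harris's inequality \cite{BLM} bounds the mean of their product by
\[
R\,\big(1+p(e^{4/\sigma^2}-1)\big)^{\alpha n}.
\]
If $p\geq1/2$, this is at most $Re^{4\alpha n/\sigma^2}\leq Re^{8\alpha s}$. If $p<1/2$, then $2p\geq L>K_1p/\sigma^2$, so $4/\sigma^2\leq1$ and $e^{4/\sigma^2}-1\leq8/\sigma^2$. We again obtain the bound $Re^{8\alpha s}$.
\end{proof}

We now prove the proposition. Take the constants $c_1,C_1,\epsilon_1$ of Lemmas \ref{lem:psi} and \ref{lem:vote} for $\gamma/2$, so that they also apply on $n-1$ vertices. Choose $\epsilon$ with
\[
3\epsilon\leq\min\{\epsilon_1,1/5\},\qquad C_1(3\epsilon)^{1/4}\leq c_1/4.
\]

\emph{Step 1. One round.}
Let $\epsilon'\leq3\epsilon$. Let $\T'$ be a procedure whose loss exceeds $\epsilon'$ with negligible probability on $n$ and on $n-1$ vertices. Let $Z^{\rm out}$ be the output of $\mathrm{Refine}(\T',\epsilon')$, and let $\ell_j$ be the loss of $Y^{(j)}$.

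Suppose that $\ell(Z^0,Z^*)\leq\epsilon'$. Step 4 of Algorithm 2 ensures $\ell(Z^{\rm out},Z^*)\leq3\epsilon'$. It also ensures $\ell(Z^{\rm out},Z^*)\leq\ell(Z',Z^*)$, because $Z'$ is rejected only if its loss exceeds $\epsilon'$.

Let $P^0$ and $P^{(j)}$ be the optimal alignments in the losses of $Z^0$ and $Y^{(j)}$. If also $\ell_j\leq\epsilon'$, a strict majority of the indices $k$ have $Y_k^{(j)\top}Z_k^0=P^{(j)\top}P^0$. In that case $Z_j'=P^0$ exactly when $V_j=P^{(j)}$. Since $Y^{(j)}$ is independent of the measurements at $j$, we may apply Lemma \ref{lem:vote} conditionally to $Y^{(j)}P^{(j)\top}$. This gives
\begin{equation}\label{eq:round}
\E\ell(Z^{\rm out},Z^*)\leq o(R)+(1+o(1))R\,\max_j\E\Big[e^{C_1\ell_j^{1/4}\kappa}\,\ind{\ell_j\leq\epsilon'}\Big].
\end{equation}

\emph{Step 2. Two rounds.}
Let $\T_1=\mathrm{Refine}(\T,\epsilon)$, and apply Step 1 on $n$ and on $n-1$ vertices. In both cases the loss of $\T_1$ exceeds $3\epsilon$ with negligible probability. By (\ref{eq:round}) and Lemma \ref{lem:psi}(d), its expected loss is at most $e^{-c_1\kappa/2}$.

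Now apply (\ref{eq:round}) with $\T'=\T_1$ and $\epsilon'=3\epsilon$. Split according to whether $\ell_j\leq\kappa^{-8}$, and use Markov's inequality. The expectation on the right of (\ref{eq:round}) is then at most
\[
e^{C_1/\kappa}+\kappa^8e^{-c_1\kappa/2}e^{c_1\kappa/4}=1+o(1).
\]
This proves the proposition.\qed

\subsection{Proof of Proposition \ref{prop:convex}}

Let $Y^*=\one\one^\top\otimes I\in\mathcal C$ and $F^2=\sum_{j,k}\|\hat Y_{jk}-I\|_{\max}^2$. If $\|\hat Y_{jk}-I\|_{\max}<1/2$, then $B_j^k=I$. The average of $\ell(B^k,Z^*)$ over $k$ is therefore at most $4F^2/n^2$. By the triangle inequality, the candidate chosen in Step 3 has loss at most three times this average. So its loss is at most $12F^2/n^2$.

Fix $\delta\in(0,1)$ and condition on $A\in\calG_\delta$. The graph then has at most $n^2p$ edges. Grothendieck's inequality, in the form used in \cite{GV}, gives $|\ip{B}{Y}|\leq2\|B\|_{\infty\to1}$ for every $Y\succeq0$ with unit diagonal. Together with the optimality condition for the projection, it yields
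\[
\|\hat Y-Y^*\|_\F^2\leq\ip{X/p-Y^*}{\hat Y-Y^*}\leq4\delta n^2d+\frac{4\sigma}p\|W_A\|_{\infty\to1}.
\]
The last norm is a maximum of $4^{nd}$ centered Gaussian variables, each with variance at most $4d^2n^2p$. Its mean is thus at most $4nd\sqrt{npd}$, and
\[
\E\big[\|\hat Y-Y^*\|_\F^2\mid A\big]\leq4n^2d\big(\delta+4\sqrt{d/s}\big).
\]

For any orthogonal $\Omega\in\R^{d\times d}$, conjugation by $I_n\otimes\Omega$ preserves $\mathcal C$, the Frobenius norm and the conditional law of $X$. Hence $\hat Y_{jk}-I$ and $\Omega^\top(\hat Y_{jk}-I)\Omega$ have the same conditional law. Averaging over $\Omega$ with Lemma \ref{lem:haar} gives
\[
\E[F^2\mid A]\leq Cn^2\big(\delta+\sqrt{d/s}\big)\leq\epsilon n^2/100,
\]
provided that $\delta$ is small and $C_\epsilon$ is large.

Projection onto a closed convex set is $1$-Lipschitz. Hence $F$ is $(\sqrt2\sigma/p)$-Lipschitz in $(W_{jk})_{j<k}$, and
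\[
\p\big(F>n\sqrt\epsilon/5\mid A\big)\leq\exp(-\epsilon\,np\,s/400).
\]
This is negligible because $np\to\infty$. When $F\leq n\sqrt\epsilon/5$, the loss is at most $12\epsilon/25$. Lemma \ref{lem:bin} completes the proof.\qed

\medskip
It is enough to compute $\hat Y$ to Frobenius accuracy $1$, since this changes $F$ by at most $1$.

\subsection{Proof of Proposition \ref{prop:exhaustive}}

Choose $\eta\leq\min\{\epsilon/2,1/8\}$ with $(1-4\eta)(4+\gamma)>4$. Then
\[
y:=de^{-(1-4\eta)s/4}\leq e^{-cs}.
\]
Put $\xi=\eta^2/8$, $\tau=\xi^2/16$ and $\delta=\tau^2$. By Lemma \ref{lem:bin}, we may condition on $A\in\calG_\delta$. Then $|e(S,T)-p|S||T||\leq\delta n^2p$ for all $S,T$.

\emph{Step 1. The set $V$ exists.}
We use the usual pruning argument for expanders. Start from $[n]$. While the current set has a cut violating (\ref{eq:expander}), delete the smaller side. Suppose that the union $S$ of the deleted pieces ever exceeds $\eta n/4$ in size, and stop the first time it does.

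The last piece $S'$ was cut from a remainder $V'$ of size at least $n/4$, and $\eta p|S'||V'|<\delta n^2p$. Thus $|S'|\leq4\delta n/\eta\leq\eta n/4$, and $|S|\leq\eta n/2$. Summing over the deleted pieces gives
\[
(1-\eta)p|S|n\geq e(S,S^c)\geq(1-\eta/2)p|S|n-\delta n^2p.
\]
So $|S|\leq2\delta n/\eta<\eta n/4$, a contradiction. The process therefore ends with a suitable $V$.

For $z\in[d]^V$, call the sets $\{j:z_j=a\}$ its \emph{classes}. Let $k(z)$ be the number of vertices of $V$ outside a largest class, and let $N(z)$ be the number of edges in $V$ between different classes. Applying (\ref{eq:expander}) to all classes, and to a largest class, gives respectively
\begin{equation}\label{eq:N}
N(z)\geq\tfrac12(1-\eta)^2np\,k(z),\qquad N(z)\geq(1-\eta)p\,k(z)\big(|V|-k(z)\big).
\end{equation}
We can write $H(z)=E_V-N(z)+\nu(z)+\zeta(z)$. Here $\nu(z)$ is the noise on edges within classes, and $\zeta(z)\sim\mathcal N(0,\sigma^2N(z))$ is the noise on the other edges.

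\emph{Step 2. Noise within classes.}
We show that $\max_z|\nu(z)|\leq\xi n^2p$ except with negligible probability.

Each $z$ has at most $1/\tau$ classes of size at least $\tau n$. The noise within a class depends only on its vertex set and label, and has variance at most $\sigma^2n^2p$. The probability that it exceeds $\tau\xi n^2p/2$ in absolute value for some set and label is at most $2d\,2^ne^{-\tau^2\xi^2ns/8}$. This is negligible, since $\log d\leq s$ and $s\to\infty$.

The smaller classes can be merged into at most $2/\tau$ groups, each of size at most $2\tau n$. They therefore contain at most $(\tau+\delta/\tau)n^2p=2\tau n^2p$ edges in total. For a fixed $z$, their total noise exceeds $\xi n^2p/2$ in absolute value with probability at most $2e^{-ns}$. There are at most $d^n\leq e^{ns/4}$ choices of $z$, so the claim follows.

On this event every constant $z$ is admissible, and so the truth is feasible.

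\emph{Step 3. Admissible vectors are nearly constant.}
If $k(z)\geq\eta n$, then (\ref{eq:N}) gives $\eta N(z)\geq2\xi n^2p$. On the event of Step 2, such a $z$ is admissible only if $\zeta(z)\geq(1-\eta)N(z)$. The latter has probability at most
\[
\exp\big(-(1-\eta)^2N(z)/(2\sigma^2)\big)\leq\exp\big(-(1-4\eta)s\,k(z)/4\big).
\]
At most $d\,2^nd^k$ vectors have $k(z)=k$. The union bound $d\,2^n\sum_{k\geq\eta n}y^k$ is negligible. We may thus assume that every admissible $z$ has $k(z)<\eta n$.

\emph{Step 4. Few blocks are wrong.}
For a feasible $Z$, each $z^a$ now has a strict majority label. These labels are distinct, because $z_j^a\neq z_j^b$ for $a\neq b$. After a global permutation, which does not change the objective, we have $k(z^a)=\#\{j:z_j^a\neq a\}<\eta n$ for all $a$.

Fix any $Z$ with this last property. Then $\sum_ak(z^a)=\sum_jh_{Z_j}$, so (\ref{eq:N}) gives
\[
N:=\sum_aN(z^a)\geq(1-3\eta)np\sum_jh_{Z_j}.
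\]
The objective equals $\sum_{j<k;\ j,k\in V}\ip{X_{jk}}{Z_jZ_k^\top}$. Its value at $Z$ minus its value at the truth is distributed as $\mathcal N(-N,2\sigma^2N)$. This difference is nonnegative with probability at most
\[
e^{-N/(4\sigma^2)}\leq\prod_je^{-(1-4\eta)sh_{Z_j}/4}.
\]
At most $d^h$ permutations have $h_P=h$, so $\sum_{P\neq I}e^{-(1-4\eta)sh_P/4}\leq2y^2$. The union bound over all such $Z$ with at least $\eta n$ nonidentity blocks is at most $2^n(2y^2)^{\eta n}$, which is negligible. Outside these events, the loss is at most $2\eta\leq\epsilon$, including the vertices outside $V$.\qed

\subsection{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Part (a) follows from Lemma \ref{lem:psi}(d) and Propositions \ref{prop:lower}, \ref{prop:refine} and \ref{prop:exhaustive}.

For (b), take $\epsilon=\epsilon(1)$ in Proposition \ref{prop:refine} and $C_0=\max\{5,C_\epsilon\}$, and use Proposition \ref{prop:convex}. The estimator makes $O(n^2)$ calls to Algorithm 3. Each call solves one convex semidefinite problem to constant accuracy and $n^2$ assignment problems. The loss $\ell$ between two candidates is computed by finding a most frequent value in a list of $n$ permutations. The running time is therefore polynomial.

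In (c), we have $d\to\infty$, and $D/\sigma^2\leq(4-\gamma/2)\log d$ with probability $1-o(1)$. Lemma \ref{lem:psi}(c) gives $R\to1$, and Proposition \ref{prop:lower} gives $R^*\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $s\geq t_*$ and $np\to\infty$, so Theorem \ref{thm:exact}(a) applies. Exponential tilting gives $R=e^{-J}\,\E[\psi(t)e^{t/2}]$, where $\sigma^2t\sim\Bin(n-1,p_*)$. The variable $t$ has mean $t_*$ and variance $t_*(1-p_*)/\sigma^2=O(t_*)$. When $|t-t_*|\leq t_*^{7/8}$, Lemma \ref{lem:psi}(b) gives
\[
\psi(t)e^{t/2}=(1+o(1))\binom d2(2\pi t_*)^{-1/2}.
\]
By Chebyshev's inequality and Lemma \ref{lem:psi}(a), the complementary event contributes $O(d^2t_*^{-3/4})$, which is of smaller order.
\end{proof}

\subsection{Proofs of the Helper Lemmas}\label{sec:helper}

\begin{proof}[Proof of Lemma \ref{lem:bin}]
If $L\leq4/\eta$, then $L\leq p/(1-p)\leq e^{4/\eta}p$, and Bernstein's bound $2e^{-\eta^2N_0p/3}$ suffices. If $L>4/\eta$, then $1-p\leq\eta/4$ and the upper deviation is impossible. The lower deviation requires more than $\eta N_0/2$ failures, which has probability at most $2^{N_0}(1-p)^{\eta N_0/2}\leq e^{-\eta N_0L/4}$.

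For sign vectors $x,y$, the form $x^\top(A-\E A)y$ is twice the difference of two centered binomials, each with at most $n^2$ trials. The diagonal of $p\one\one^\top$ contributes at most $np$. Hence $\p(\calG_\delta^c)\leq4^{n+1}e^{-cn^2L}$, which is negligible because $nL\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Monotonicity is clear, and $\psi(0)=1-1/d!$ by symmetry. Put $x=de^{-t/4}$. The event in (\ref{eq:R}) for a given $P$ has probability $Q(\sqrt{th_P/2})\leq e^{-th_P/4}$. So the permutations with $h_P=h$ contribute at most $x^h$ in total. Each transposition has probability exactly $Q(\sqrt t)$. The events for disjoint transpositions are independent. For two distinct overlapping transpositions, the Gaussian variables have correlation $1/4$. Considering their sum shows that both events occur with probability at most $e^{-4t/5}$.

(a) The first inequality is the Bhattacharyya lower bound for testing $\mathcal N(\sqrt t,1)$ against $\mathcal N(-\sqrt t,1)$. The second uses one transposition. For the third, $\psi(t)\leq2x^2$ if $x\leq1/2$, and $4x^2\geq1$ otherwise.

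(b) Here $x\leq e^{-ct}$ and $\binom d2Q(\sqrt t)\asymp x^2/\sqrt t$. Permutations with $h_P\geq3$ contribute at most $2x^3$. Pairs of transpositions contribute at most $x^4+d^3e^{-4t/5}\leq2x^3$. Bonferroni's inequalities give the claim.

(c) By monotonicity, take $t=(4-\gamma)\log d$ with $\gamma\leq1/4$. The number $N$ of transpositions whose event occurs has $\E N=d^{\gamma/2-o(1)}\to\infty$. Its variance is at most $\E N+d^3e^{-4t/5}\leq\E N+1$. Hence $\p(N>0)\to1$.

(d) Part (a) and Jensen's inequality give $R\geq e^{-s}/4$, and the event $D=0$ gives $R\geq e^{-nL}/2$. The same two arguments give $J\leq\kappa$. Next, Lemma \ref{lem:bin} gives
\[
e^{-J}\leq\p(D<np/2)+e^{-s/4}\leq3e^{-c\kappa}.
\]
Finally, choose $\eta>0$ with $(1-\eta)(4+\gamma)>4$. Then
\[
R\leq\p\big(D<(1-\eta)np\big)+4d^2e^{-(1-\eta)s/2}\leq6e^{-c\kappa},
\]
where $c$ depends only on $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
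The degree bound is automatic if $p\geq1/2$. If $p<1/2$, then $\kappa\leq2np$, and the bound fails with probability at most $n2^{-Knp}\leq e^{-\kappa}/2$ for a large $K=K(c_0)$. It now suffices to show, for each fixed $\delta\in(0,1)$, that the probability that the degree bound holds and the norm bound fails is negligible. We can then let $\delta\to0$ slowly.

We first show that $\|A-p\one\one^\top\|\leq\delta np/2$ except with negligible probability. Suppose that $1-p\geq\delta^2/100$, so that $L\leq Cp$. By \cite[Theorem 5.2]{LR}, the condition $np\geq c_0\log n$ gives $\|A-\E A\|\leq C\sqrt{np}$ with probability at least $1-1/n$. This norm is a convex $\sqrt2$-Lipschitz function of $(A_{jk})_{j<k}$. By Talagrand's inequality \cite{BLM}, it exceeds its median by $t$ with probability at most $Ce^{-ct^2}$. The failure probability is thus at most $Ce^{-c\delta^2(np)^2}$, which is negligible.

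If instead $1-p<\delta^2/100$, then on $\calG_{\delta^2/100}$,
\[
\|A-\one\one^\top\|_\F^2=n^2-\one^\top A\one\leq\delta^2n^2/50.
\]
Hence $\|A-p\one\one^\top\|\leq\delta n/\sqrt{50}+n(1-p)\leq\delta np/2$.

Now condition on an $A$ that satisfies the degree bound. By \cite[Theorem 1.1]{BvH}, a symmetric $N\times N$ matrix with independent $\mathcal N(0,b_{ij}^2)$ entries on and above the diagonal has expected norm at most
\[
C\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+C\max_{i,j}|b_{ij}|\sqrt{\log N}.
\]
Since $\log(nd)\leq Cnpd$, we get $\sigma\E[\|W_A\|\mid A]\leq C\sigma\sqrt{npd}=o(np)$. Gaussian concentration gives $\p(\sigma\|W_A\|>\delta np/2\mid A)\leq e^{-c\delta^2np\,s}$, which is negligible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:haar}]
Since $(\mathrm{tr}B/d)^2\leq\|B\|_\F^2/d$, we may subtract a multiple of $I$ and assume $\mathrm{tr}B=0$. Let $o_a$ be the columns of $\Omega$, and let $g\sim\mathcal N(0,I_d)$. The length and direction of $g$ are independent, and $g^\top Bg$ is a centered Gaussian quadratic form. Hence
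\[
\E(o_a^\top Bo_a)^4=\frac{\E(g^\top Bg)^4}{\E\|g\|^8}\leq\frac{C\|B\|_\F^4}{d^4}.
\]
For $a\neq b$, given $o_b$, the vector $o_a$ is uniform on the unit sphere of $o_b^\perp$. Therefore
\[
\E(o_a^\top Bo_b)^4\leq\frac{3\,\E\|Bo_b\|^4}{d^2-1}=\frac{3\,\E\|Bg\|^4}{(d^2-1)\E\|g\|^4}\leq\frac{C\|B\|_\F^4}{d^4}.
\]
It follows that $\E\|\Omega^\top B\Omega\|_{\max}^2\leq\big(\sum_{a,b}\E(o_a^\top Bo_b)^4\big)^{1/2}\leq C\|B\|_\F^2/d$.
\end{proof}

\end{document}
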